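# Decoupling suprema from integrals: the complexity of log-concave inference with outer probability measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Outer probability measures integrate over random quantities and maximise over unknown deterministic ones. When the two kinds depend on each other, the evidence in Bayes' rule becomes a long alternation of integrals and suprema. We determine how well it can be approximated for integrable, jointly log-concave models in $N$ variables, taken in any order and with no smoothness or conditioning assumption. We prove i) a decoupling theorem: after a triangular change of variables, the log-evidence is given within $O(\epsilon N)$ by one convex programme over polynomials whose degree depends only on $\epsilon\ge1/N$, ii) a randomised algorithm with error $\epsilon N$ and running time $\exp(\epsilon^{-O(1)})\,\mathrm{poly}(N,\log R)$, given an evaluation oracle and the usual inner and outer balls of radii $1/R$ and $R$, and iii) a lower bound of $\exp(\epsilon^{-\Omega(1)})/N$ queries for small $\epsilon\ge 1/N$, together with PSPACE-hardness of the error $N^{1-\delta}$. The smallest worst-case error attainable in polynomial time from the oracle is therefore $N/(\log N)^{\Theta(1)}$. With only one type of uncertainty, constant error is attainable.

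## 1 INTRODUCTION

A representation that separates lack of knowledge from randomness is useful only if one can compute with it. Hieu et al. (2025) describe the former by possibility functions and the latter by probability distributions, and join them in an outer probability measure (OPM). Their aim is a general combination of the two theories that need not make inference harder. They also observe that deterministic quantities may depend on earlier random outcomes, so that suprema and integrals can be interleaved. Their limit theorems do not cover this case, and they do not analyse its cost.

Log-concave models are the natural place to test this aim. A log-concave function can be maximised in polynomial time, and it can be integrated in randomised polynomial time. Any further difficulty must come from combining the two operations. Nesting the known algorithms multiplies the cost at each alternation, and a model with $N$ variables can have $N-1$ alternations.

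We show that the answer depends on the accuracy required. The log-evidence *per variable* can be computed to any fixed accuracy in polynomial time, however the operations are interleaved. The reason is that, at this accuracy, every integrable log-concave model is equivalent to a problem in which all the optimisation precedes all the averaging. At slightly finer accuracy, the combination is provably intractable.

Section 2 describes the framework and Section 3 discusses related work. Section 4 states the decoupling theorem, and Section 5 gives the algorithm and the lower bounds. All proofs are in the supplementary material.

## 2 OVERVIEW OF OUTER PROBABILITY MEASURES

**Ordered variables** Let $z_1,\dots,z_N$ be real variables, each of which may depend on its predecessors. The set $A\subseteq\{1,\dots,N\}$, of size $n$, indexes the random variables. The others are deterministic uncertain variables. Let $Q_i$ denote $\int\mathrm dz_i$ if $i\in A$ and $\sup_{z_i}$ otherwise. For a Borel function $\varphi\ge0$, define

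$$Z(\varphi)=Q_1Q_2\cdots Q_N\,\varphi .$$

Let $F$ be the product of the conditional densities of the random variables, the conditional possibility functions of the deterministic ones, and a likelihood. Then $Z(F)$ is the evidence, and $Z(\mathbf 1_EF)/Z(F)$ is the posterior credibility of an event $E$. The statistical and black-box models of Hieu et al. (2025) are the cases where all the suprema come first or last.

**Basic properties** Suprema and integrals preserve upper semianalytic functions (Bertsekas and Shreve, 1978, Chapter 7), so $Z$ is well defined and Tonelli's theorem applies. The following properties are checked one coordinate at a time.

- P.1 $Z$ is monotone and positively homogeneous, and it is multiplicative over tensor products.
- P.2 $Z\big(\int\varphi_c\,\nu(\mathrm dc)\big)\le\int Z(\varphi_c)\,\nu(\mathrm dc)$ for a jointly Borel family and a $\sigma$-finite measure $\nu$.
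- P.3 If $\Gamma$ is lower triangular with positive diagonal, then $Z(\varphi(c+\Gamma\,\cdot))=Z(\varphi)/\prod_{i\in A}\Gamma_{ii}$ for every $c\in\mathbb R^N$.

**Example 1.** Let $F$ be the indicator of $\{0\le x\le1,\ |\theta-x|\le a/2\}$, with $0<a<1$. Then $\sup_\theta\int F\,\mathrm dx=a$, while $\int\sup_\theta F\,\mathrm dx=1$. With $N/2$ copies, the two log-evidences differ by $\frac N2\log(1/a)$. The order can thus change the log-evidence per variable by an arbitrary amount.

**Notation** We write $\mathbb B$ for the Euclidean unit ball, and $|\cdot|$ for the Euclidean norm of a vector or the volume of a set. The letter $C$ denotes a positive universal constant whose value may change between occurrences.

## 3 RELATED WORK

**Log-concave computation** The case $A=\emptyset$ is convex optimisation (Grötschel et al., 1988), and the case $n=N$ is log-concave integration (Lovász and Vempala, 2006). Gaussian models admit closed forms, as in the possibilistic Kalman filter of Houssineau and Bishop (2018). We know of no earlier polynomial-time approximation scheme for general log-concave models with unbounded alternation.

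**Multistage stochastic programming** General methods for alternating minima and expectations have a cost exponential in the number of stages (Lan and Zhou, 2021). The closest algorithms to ours are those of Zhang and Jaillet (2025) and Cetin et al. (2025), which reach error $\epsilon T$ over $T$ stages without this growth. We use their idea of running a gradient method on policies and evaluating its iterates recursively. They assume bounded stagewise data, with either couplings between consecutive stages or a sparse packing structure. Our models have neither a prescribed scale nor a restriction on the couplings. Polynomial policies were proposed by Bampou and Kuhn (2011). Our contribution on this point is a degree bound that is independent of the model and of its dimension.

**Convex geometry** We rely on the solution of Bourgain's slicing problem (Klartag and Lehec, 2025) and on the regular ellipsoids of Pisier (1989). Combining these ellipsoids with bounds on volumes of projections follows Giannopoulos and Milman (2014). The fractional covering numbers that we use are studied by Artstein-Avidan and Raz (2011).

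**Hardness** Mixed maximisation and summation is hard in discrete models (Papadimitriou, 1985; Park and Darwiche, 2004) and in stochastic programmes with decision-dependent probabilities (Dyer and Stougie, 2006). These results do not impose joint log-concavity. Our lower bounds encode secret sharing (Shamir, 1979) and the interactive proof for PSPACE (Shamir, 1992; Shen, 1992) in a log-concave function.

## 4 DECOUPLING LOG-CONCAVE OUTER PROBABILITY MEASURES

We consider the following assumptions:

- A.1 $F=e^{-V}$, where $V:\mathbb R^N\to\mathbb R\cup\{\infty\}$ is convex and lower semicontinuous, and $0<\int F<\infty$.
- A.2 The probability density $\mu=F/\int F$ has a covariance matrix between $I/2$ and $2I$.

Assumption A.1 allows hard constraints. Assumption A.2 is only a normalisation: by P.3, it can be arranged using the Cholesky factor of the covariance.

Fix $\epsilon\in(0,1]$ and set

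$$L=8\epsilon^{-12},\qquad D=\lceil L^2/\epsilon\rceil,\qquad U(z)=\min_w\big\{V(w)+4\epsilon^{-9}\,|\epsilon^{-3/2}z-w|^2\big\}.$$

As a rescaled Moreau envelope, $U$ is convex, has an $L$-Lipschitz gradient, and has the same minimum value as $V$.

Give one *step* to each deterministic variable and $D$ steps to each random variable, keeping their order. There are $S\le DN$ steps. For $v\in\mathbb R^S$, let $(Bv)_i$ be the sum of the entries belonging to variable $i$, divided by the square root of their number. Then $BB^\top=I$. Let $B_0$ be $B$ with the rows outside $A$ set to zero.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^S$. A map $u:\mathbb R^S\to\mathbb R^S$ is *adapted* if each $u_s$ depends only on $\xi_{<s}$. Let $\mathcal H$ be the space of adapted polynomial maps of degree at most $D$, and define the convex function

$$J(c,u)=\mathbb E\Big[\tfrac12|u(\xi)|^2+U\big(c+Bu(\xi)+B_0\xi\big)\Big].$$

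**Theorem 1 (Decoupling).** *Under Assumptions A.1–A.2, for every set $A$ and every $\epsilon\in[1/N,1]$,*

$$\Big|\log Z(F)-\frac n2\log\frac{2\pi}{\epsilon^3}+\min_{c\in\mathbb R^N,\ u\in\mathcal H}J(c,u)\Big|\le C\epsilon N .$$

The new problem has no alternation. The location $c$ and the coefficients of $u$ are chosen first, and one Gaussian expectation is taken afterwards. For fixed $\epsilon$, the number of coefficients is polynomial in $N$.

The proof uses the fact that $Z$ is a translation-invariant outer measure. Covering one function by $e^{\epsilon N}$ translates of another costs at most $\epsilon N$ in log-evidence. Two such coverings replace $F$ by a model whose condition number depends only on $\epsilon$. In that model, the optimal response to the randomness is stable under noise, and hence close to a polynomial of bounded degree.

The case $\epsilon=1$ gives a formula.

**Corollary 1 (Gaussian approximation).** *Under Assumption A.1, let $\Gamma$ be the lower triangular Cholesky factor of the covariance of $\mu$. For every set $A$,*

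$$C^{-N}\le\frac{Z(F)}{(\max F)\prod_{i\in A}\Gamma_{ii}}\le C^N .$$

When all variables are random, the left inequality is the slicing theorem. The use of that theorem in our proof therefore cannot be avoided.

## 5 INFERENCE WITH LOG-CONCAVE OUTER PROBABILITY MEASURES

### 5.1 An approximation scheme

We count oracle calls, real arithmetic operations and random draws. The input is described in the usual way:

- A.3 $V$ can be evaluated at any point, and we know $z_0$ and $R\ge2$ such that $R^{-1}\mathbb B\subseteq\{V\le\min V+N\}-z_0\subseteq R\,\mathbb B$.

**Theorem 2.** *Under Assumptions A.1 and A.3, for every set $A$ and every $\epsilon\in(0,1/2]$, a randomised algorithm computes $\log Z(F)$ within $\epsilon N$, with probability at least $3/4$, in time*

$$\exp(\epsilon^{-C})\,(N\log 2R)^C .$$

The exponent of $N$ depends neither on $\epsilon$ nor on the number of alternations. If $\mathbf 1_EF$ also satisfies the assumptions, two applications give the posterior credibility of $E$ within a factor $e^{2\epsilon N}$. This identifies the exponential rate of a rare convex event.

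Solving the programme of Theorem 1 directly would take time $N^{O(D)}$. The algorithm avoids storing the coefficients. It projects a function onto $\mathcal H$ using a number of evaluations that is polylogarithmic in $N$ for fixed $\epsilon$.

### 5.2 Lower bounds

**Theorem 3.** *There are universal constants $c_0,\epsilon_0>0$ such that the following hold, even for strongly convex $V$ with a Lipschitz gradient and with $R=3N$.*

*(i) If $1/N\le\epsilon\le\epsilon_0$, any randomised algorithm that computes $\log Z(F)$ within $\epsilon N$ with probability $3/4$ makes at least $\exp(\epsilon^{-c_0})/N$ queries in the worst case. This remains true if queries also return $\nabla V$.*

*(ii) For each fixed $\delta\in(0,1)$, computing $\log Z(F)$ within $N^{1-\delta}$ is PSPACE-hard for an explicit family of potentials that can be evaluated in polynomial time.*

Taking $\epsilon$ to be a negative power of $\log N$ in Theorems 2 and 3 locates the boundary of tractability.

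**Corollary 2.** *Under Assumptions A.1 and A.3, there are universal constants $0<c_1<c_2$ such that the error $N/(\log N)^{c_1}$ is attainable in time polynomial in $N$ and $\log R$, whereas the error $N/(\log N)^{c_2}$ is not attainable with polynomially many queries.*

## 6 CONCLUSION

For integrable log-concave models, interleaving epistemic and aleatoric uncertainties preserves the tractability of the log-evidence per variable. It destroys the tractability of constant-factor approximation of the evidence, which each theory enjoys separately. The powers of $1/\epsilon$ in our bounds are large and do not match, so the algorithm is not practical as it stands. Finding the correct power, and testing low-degree versions of the decoupled programme, are left for future work.

## References

Artstein-Avidan, S. and Raz, O. (2011). Weighted covering numbers of convex sets. *Advances in Mathematics*, 227.

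Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Bampou, D. and Kuhn, D. (2011). Scenario-free stochastic programming with polynomial decision rules. In *IEEE Conference on Decision and Control*.

Bertsekas, D. P. and Shreve, S. E. (1978). *Stochastic Optimal Control: The Discrete Time Case*. Academic Press.

Boué, M. and Dupuis, P. (1998). A variational representation for certain functionals of Brownian motion. *The Annals of Probability*, 26.

Cetin, S., Chen, Y., and Goldberg, D. A. (2025). Online stochastic packing and combinatorial allocation with general correlations. *arXiv:2508.13458*.

Dyer, M. and Stougie, L. (2006). Computational complexity of stochastic programming problems. *Mathematical Programming*, 106.

Giannopoulos, A. and Milman, E. (2014). M-estimates for isotropic convex bodies and their $L_q$-centroid bodies. In *Geometric Aspects of Functional Analysis*. Springer.

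Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hieu, N. M., Houssineau, J., Chada, N. K., and Delande, E. (2025). Decoupling epistemic and aleatoric uncertainties with possibility theory. In *AISTATS*, PMLR 258.

Houssineau, J. and Bishop, A. N. (2018). Smoothing and filtering with a class of outer measures. *SIAM/ASA Journal on Uncertainty Quantification*, 6.

Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geometric and Functional Analysis*, 35.

Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34.

Lan, G. and Zhou, Z. (2021). Dynamic stochastic approximation for multi-stage stochastic optimization. *Mathematical Programming*, 187.

Lovász, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In *FOCS*.

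Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19.

Papadimitriou, C. H. (1985). Games against nature. *Journal of Computer and System Sciences*, 31.

Park, J. D. and Darwiche, A. (2004). Complexity results and approximation strategies for MAP explanations. *Journal of Artificial Intelligence Research*, 21.

Pisier, G. (1989). A new approach to several results of V. Milman. *Journal für die reine und angewandte Mathematik*, 393.

Shamir, A. (1979). How to share a secret. *Communications of the ACM*, 22.

Shamir, A. (1992). IP = PSPACE. *Journal of the ACM*, 39.

Shen, A. (1992). IP = PSPACE: simplified proof. *Journal of the ACM*, 39.

Zhang, J. and Jaillet, P. (2025). Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. *arXiv:2506.15392*.

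---

# Supplementary Material

## A PROOF OF THEOREM 1 (DECOUPLING)

We use two published results.

**Fact 1** (Slicing theorem, functional form; Klartag and Lehec, 2025). *A log-concave probability density on $\mathbb R^k$ with covariance $\Sigma$ is bounded by $C^k(\det\Sigma)^{-1/2}$.*

**Fact 2** (Pisier, 1989). *For every origin-symmetric convex body $M\subset\mathbb R^N$ there is a centred ellipsoid $\mathcal E$ such that, for all $t\ge1$, at most $e^{CN/t}$ translates of $t\mathcal E$ cover $M$, and at most $e^{CN/t}$ translates of $tM$ cover $\mathcal E$.*

Adding a constant to $V$ does not affect the statement, so assume $\min V=V(z^*)=0$. For $p\ge1$, convexity gives $F(z^*+(z-z^*)/p)^p\ge F(z)$. By P.3,

$$Z(F)\le p^NZ(F^p).\tag{1}$$

Take $n=N$ in (1) and differentiate at $p=1$ to obtain $\int V\mu\le N$. By Markov's inequality, the convex body $K=\{V\le2N\}$ satisfies $\mu(K)\ge1/2$.

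### Covering a ball by the sublevel set

For convex bodies $M$ and $M'$, let $\mathcal N(M,M')$ be the infimum of the total masses of measures $\nu$ such that $\nu(z-M')\ge1$ for all $z\in M$. This number is invariant under a common dilation and is at most the ordinary covering number. It satisfies

$$\begin{aligned}\mathcal N(M,M')&\le|M-M'|/|M'|,\\ \mathcal N(M,M'')&\le\mathcal N(M,M')\,\mathcal N(M',M''),\\ \mathcal N(M+M'',M'+M'')&\le\mathcal N(M,M').\end{aligned}\tag{2}$$

For the first inequality, restrict Lebesgue measure to $M-M'$ and divide by $|M'|$. For the second, convolve the two measures. For the third, keep the same measure.

**Lemma 1.** *With $r=\frac12\epsilon^4\sqrt N$, we have $\mathcal N(r\mathbb B,K)\le e^{C\epsilon N}$.*

*Proof.* Let $P_E$ be the orthogonal projection onto a subspace $E$ of dimension $k$. The marginal of $\mu$ on $E$ is log-concave with covariance at least $I/2$, so its density is at most $C^k$ by Fact 1. It gives mass at least $1/2$ to $P_EK$. Hence $|P_E(K-K)|\ge|P_EK|\ge C^{-k}$.

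Apply Fact 2 to $K-K$, and let $a_1\le\dots\le a_N$ be the semi-axes of $\mathcal E$. Take $t=N/k$ and project the covering of $K-K$ onto the span of the first $k$ axes. This gives

$$C^{-k}\le e^{Ck}\,(Na_k/k)^k\,(C/\sqrt k)^k,\qquad\text{so that}\qquad N/a_k^2\le C(N/k)^3 .$$

Apply the inequality $(x+y)^2\le(1+\epsilon)(x^2+y^2/\epsilon)$ to support functions. It shows that $\mathcal E+\epsilon^2\sqrt N\,\mathbb B$ lies in an ellipsoid with squared semi-axes $(1+\epsilon)(a_k^2+\epsilon^3N)$. By (2),

$$\log\mathcal N(\epsilon^2\sqrt N\,\mathbb B,\mathcal E)\le\frac{\epsilon N}2+\frac12\int_0^\infty\log\big(1+C(\epsilon N/x)^3\big)\,\mathrm dx\le C\epsilon N .$$

Next, Fact 2 gives $\mathcal N(\mathcal E,\epsilon^{-1}(K-K))\le e^{C\epsilon N}$. Finally, (2) gives

$$\mathcal N\big(K-K,(1+\epsilon^{-1})K\big)\le\mathcal N(-K,\epsilon^{-1}K)\le(1+\epsilon)^N .$$

Compose the three bounds and dilate by $\epsilon^2/(1+\epsilon)\ge\epsilon^2/2$. □

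### Smoothing and confinement

**Lemma 2.** *Let $\tilde F(z)=\sup_wF(w)\exp(-4\epsilon^{-9}|z-w|^2)$. If $\epsilon N\ge1$, then $Z(\tilde F)\le e^{C\epsilon N}Z(F)$.*

*Proof.* For $\lambda>0$, Lemma 1 provides a measure $\nu_\lambda$ of mass at most $e^{C\epsilon N}$ with $\nu_\lambda(h-\lambda K)\ge1$ whenever $|h|\le\lambda r$.

Suppose that $|z-w|\le\lambda r$. If $c\in z-w-\lambda K$, then $z-c\in w+\lambda K$, so convexity gives $V((z-c)/(1+\lambda))\le V(w)+2\lambda N$. Therefore

$$F(w)\le G_\lambda(z)\doteq e^{2\lambda N}\int F\Big(\frac{z-c}{1+\lambda}\Big)\,\nu_\lambda(\mathrm dc).$$

By P.2 and P.3, $Z(G_\lambda)\le e^{(3\lambda+C\epsilon)N}Z(F)$.

If $j\epsilon r\le|z-w|\le(j+1)\epsilon r$, then $4\epsilon^{-9}|z-w|^2\ge j^2\epsilon N$. Hence $\tilde F\le\sum_{j\ge0}e^{-j^2\epsilon N}G_{(j+1)\epsilon}$, and

$$Z(\tilde F)\le e^{C\epsilon N}Z(F)\sum_{j\ge0}e^{(3j+3-j^2)\epsilon N}.$$

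Since $\epsilon N\ge1$, the sum is at most $e^{C\epsilon N}$. □

The next argument adapts the translation trick in Talagrand's proof of the dual Sudakov inequality.

**Lemma 3.** *Let $g_c(z)=\exp(-\epsilon^3|z-c|^2/2)$. Then $Z(F)\le e^{3\epsilon N}\sup_cZ(Fg_c)$.*

*Proof.* Translate so that $\mu$ is centred, and put $t=1/\epsilon$. Let $\nu$ have density $t^{-N}\mu(c/(1+t))$, so that its mass is $(1+\epsilon)^N$. Log-concavity and $F\le1$ give

$$\mu\Big(\frac{z+tx}{1+t}\Big)\ge F(z)^{1/(1+t)}\mu(x).\tag{3}$$

Substitute $c=z+tx$, then use Jensen's inequality and A.2:

$$\int g_c(z)\,\nu(\mathrm dc)\ge F(z)^\epsilon\int e^{-\epsilon|x|^2/2}\mu(x)\,\mathrm dx\ge e^{-\epsilon N}F(z)^\epsilon .$$

Multiplying by $F(z)$ and applying P.2 gives $Z(F^{1+\epsilon})\le e^{2\epsilon N}\sup_cZ(Fg_c)$. Now apply (1). □

Since $F\le\tilde F$ and $g_c\le1$, the two lemmas show that $\sup_cZ(\tilde Fg_c)$ is within a factor $e^{C\epsilon N}$ of $Z(F)$. Let $\bar P_0(\varphi)=(2\pi)^{-n/2}Z(\varphi\,e^{-|\cdot|^2/2})$ be the standard Gaussian OPM. Rescaling by $\epsilon^{-3/2}$ gives

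$$\Big|\log Z(F)-\frac n2\log\frac{2\pi}{\epsilon^3}-\sup_c\log\bar P_0\big(e^{-U(c+\cdot)}\big)\Big|\le C\epsilon N.\tag{4}$$

### Removing the alternation

Write $\|u\|^2=\mathbb E|u(\xi)|^2$. Let $J_*(c)$ be the minimum of $J(c,u)$ over all adapted $u$ with $\|u\|<\infty$. The next lemma is a quantitative discrete form of the variational formula of Boué and Dupuis (1998), with suprema included.

**Lemma 4.** *For every $c$, we have $0\le J_*(c)+\log\bar P_0(e^{-U(c+\cdot)})\le L^2N/(2D)$.*

*Proof.* For a step $s$ belonging to variable $i$, define two operators on functions $W:\mathbb R^N\to\mathbb R$. If $i\notin A$, let

$$\mathcal S_sW(z)=\mathcal D_sW(z)=\min_{a\in\mathbb R}\{a^2/2+W(z+ae_i)\}.$$

If $i\in A$, write $w(x)=W(z+D^{-1/2}xe_i)$ and let

$$\mathcal S_sW(z)=-\log\mathbb E\,e^{-w(\xi_s)},\qquad \mathcal D_sW(z)=\min_{a\in\mathbb R}\{a^2/2+\mathbb E\,w(a+\xi_s)\}.$$

Each $\mathcal D_s$ preserves convexity, being a partial minimum of a jointly convex function. It also preserves concavity of $W-L|\cdot|^2/2$, since an infimum of concave functions is concave. It therefore preserves the class of convex functions with $L$-Lipschitz gradient. On this class the minimising $a$ is Lipschitz in $z$, so the resulting feedback is square integrable. Dynamic programming and the addition of independent Gaussians then give, respectively,

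$$J_*(c)=\mathcal D_1\cdots\mathcal D_SU(c),\qquad-\log\bar P_0(e^{-U(c+\cdot)})=\mathcal S_1\cdots\mathcal S_SU(c).$$

Take $W$ in this class and $i\in A$. Then $w$ is convex and $w'$ is $L/D$-Lipschitz. With $\pi(x)\propto e^{-w(x)-x^2/2}$,

$$\mathcal D_sW(z)-\mathcal S_sW(z)=\min_a\mathrm{KL}\big(\mathrm N(a,1)\,\|\,\pi\big)\ge0 .$$

The minimiser satisfies $a=-\mathbb E\,w'(a+\xi_s)$. Apply the logarithmic Sobolev inequality for the $1$-strongly log-concave density $\pi$, and then the Gaussian Poincaré inequality (Bakry et al., 2014):

$$\mathrm{KL}\big(\mathrm N(a,1)\,\|\,\pi\big)\le\tfrac12\mathbb E\big(a+w'(a+\xi_s)\big)^2=\tfrac12\operatorname{Var}w'(a+\xi_s)\le\frac{L^2}{2D^2}.$$

The operators $\mathcal S_s$ are monotone and commute with adding constants. The errors therefore add over at most $DN$ steps. □

**Lemma 5.** *For every $c$, we have $\min_{u\in\mathcal H}J(c,u)\le J_*(c)+L^2N/(4D)$.*

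*Proof.* Let $u$ attain $J_*(c)$ and put $z=c+Bu+B_0\xi$. The first-order condition is

$$u_s=-\mathbb E\big[(B^\top\nabla U(z))_s\mid\xi_{<s}\big].$$

Let $\xi'=\rho\xi+\sqrt{1-\rho^2}\,\zeta$, with $\zeta$ an independent standard Gaussian vector and $0<\rho<1$. Use primes for quantities evaluated at $\xi'$. The first-order conditions for $u$ and $u'$ both remain valid when conditioning on $(\xi_{<s},\xi'_{<s})$.

Put $\Delta=\nabla U(z)-\nabla U(z')$. Convexity and smoothness give $\langle\Delta,z-z'\rangle\ge|\Delta|^2/L$. Hence

$$\begin{aligned}\mathbb E|u-u'|^2&=-\mathbb E\langle\Delta,B(u-u')\rangle\\&\le\mathbb E\big[-|\Delta|^2/L+\langle\Delta,B_0(\xi-\xi')\rangle\big]\\&\le\tfrac L4\,\mathbb E|B_0(\xi-\xi')|^2\le\tfrac L2(1-\rho)N .\end{aligned}$$

Let $u^{(k)}$ be the degree-$k$ part of the Hermite expansion of $u$, which is again adapted. The left side equals $2\sum_k(1-\rho^k)\|u^{(k)}\|^2$. Dividing by $1-\rho$ and letting $\rho\uparrow1$ gives $\sum_kk\|u^{(k)}\|^2\le LN/4$.

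Truncating at degree $D$ thus gives an element of $\mathcal H$ at squared distance at most $LN/(4D)$ from $u$. On adapted maps, the gradient of $J(c,\cdot)$ is $(1+L)$-Lipschitz and vanishes at $u$. The truncation therefore increases $J$ by at most $L^2N/(4D)$. □

Since $D\ge L^2/\epsilon$, Theorem 1 follows from (4) and Lemmas 4 and 5. □

*Proof of Corollary 1.* Apply Theorem 1 to $F(\Gamma\,\cdot)$ with $\epsilon=1$. We have $J\ge\min V$. Taking $u=0$ and $c$ a minimiser of $U$ gives $J\le\min V+4N$. Conclude by P.3. □

## B PROOF OF THEOREM 2 (APPROXIMATION SCHEME)

### Projecting with few evaluations

Let $\Pi$ be the orthogonal projection of the Gaussian space $L^2(\mathbb R^S;\mathbb R^S)$ onto $\mathcal H$. In component $s$, it keeps the Hermite polynomial with multi-index $\alpha$ exactly when $\alpha$ has degree at most $D$ and is supported before $s$. Put $\ell=\lceil\log_22S\rceil$. Products of vectors are taken coordinatewise.

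**Lemma 6.** *For $\eta\in(0,1)$, one can sample in time $\mathrm{poly}(S,D)$ a pair $(w,\rho)\in\mathbb R^S\times[-1,1]^S$ with $\max_s|w_s|\le W\doteq(2D\ell/\eta)^{CD^2}$, such that the operator*

$$\tilde\Pi v(\xi)=\mathbb E_{w,\rho,\zeta}\Big[w\;v\big(\rho\xi+\sqrt{1-\rho^2}\,\zeta\big)\Big]$$

*satisfies $\|\tilde\Pi-\Pi\|\le\eta$. Here $\zeta$ is an independent standard Gaussian vector.*

*Proof.* We start from the classical dyadic decomposition of triangular truncation (Kwapień and Pełczyński, 1970). Write the step indices with $\ell$ binary digits. Choose a digit position uniformly, and give an independent random sign to each possible prefix before that position.

Let $a_s$ be $\ell$ times the sign of the prefix of $s$ if its chosen digit is $1$, and zero otherwise. Let $b_j$ be the sign of the prefix of $j$ if its chosen digit is $0$, and zero otherwise. Then

$$\mathbb Ea_s=0,\qquad\mathbb E[a_sb_j]=\mathbf 1\{j<s\}.$$

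Set $h=\eta/((D+1)\ell^DD^{D+1})$. For $0\le k\le D$, take $k$ independent copies of $(a,b)$ and define

$$w_s=\frac1{h^kk!}\prod_{i=1}^ka^{(i)}_s,\qquad\rho=h\sum_{i=1}^kb^{(i)} .$$

Expand $\mathbb E[w_s\rho_{j_1}\cdots\rho_{j_m}]$. A term vanishes unless each of the $k$ copies of $b$ appears in it. The expectation is therefore zero if $m<k$, and equals $\prod_{i}\mathbf 1\{j_i<s\}$ if $m=k$. If $m>k$, its absolute value is at most $\ell^kh^{-k}(hk)^m\le\eta/(D+1)$.

Now choose $k$ uniformly in $\{0,\dots,D\}$ and multiply $w$ by $D+1$. For every $s$ and $\alpha$, the number $\mathbb E[w_s\rho^\alpha]$ is within $\eta$ of the corresponding eigenvalue of $\Pi$. By Mehler's formula, $\tilde\Pi$ is diagonal in the Hermite basis with exactly these numbers as eigenvalues. □

### Preparation

We use three standard algorithms.

1. Under A.1 and A.3, log-concave rounding finds, with probability $0.99$ and in time $\mathrm{poly}(N,\log R)$, an affine map after which A.2 holds and $\int|x|^2\mu\le3N$ (Lovász and Vempala, 2006).
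2. The ellipsoid method solves the strongly convex problem defining $U(z)$. It gives $U(z)$ and $\nabla U(z)$ to $b$ bits in time polynomial in $N$, $b$, $1/\epsilon$, $\log R$ and $\log(2+|z|)$ (Grötschel et al., 1988).
3. For a convex function on a ball of radius $\varrho$, with unbiased gradient estimates of second moment at most $G^2$, projected stochastic gradient descent has expected suboptimality $O(\varrho G/\sqrt k)$ after $k$ steps (Nemirovski et al., 2009).

Apply the rounding algorithm. Its conclusions are invariant under rotations, so the affine map can be taken lower triangular with positive diagonal. Its effect on $Z$ is then known from P.3. By P.1, replacing $F$ by $\lceil1/\epsilon\rceil$ copies of itself ensures $\epsilon N\ge1$ without changing $N^{-1}\log Z$.

By Theorem 1, it now suffices to compute $\min J$ within $C\epsilon N$, and to run the whole procedure with $\epsilon$ divided by a constant. In the analysis we take $\min V=0$, and "polynomial" means polynomial in $N$ and $1/\epsilon$. We treat evaluations of $U$ as exact until the last paragraph.

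Inequality (3) holds for any $t>0$. For $z\in K$, taking $t=N$ gives

$$3N\ge\int|x|^2\mu(x)\,\mathrm dx\ge e^{-3}\int\Big|\frac{z+Nx}{N+1}\Big|^2\mu(x)\,\mathrm dx .$$

Thus $K\subseteq CN^{3/2}\mathbb B$. By convexity of $V$ and the definition of $U$, every sublevel set of $U$ at a polynomial height lies in a ball of polynomial radius.

### The iteration

For any square-integrable $u$, adapted or not, write $Y_u=Bu+B_0\xi$ and

$$\Psi(u)=\min_c\mathbb E\,U(c+Y_u),\qquad g(u)=B^\top\nabla U(c(u)+Y_u),$$

where $c(u)$ is a minimiser. Since $\mathbb E\nabla U(c(u)+Y_u)=0$,

$$0\le\Psi(u')-\Psi(u)-\langle g(u),u'-u\rangle\le\tfrac L2\|u'-u\|^2 .$$

So $\Psi$ is convex with $L$-Lipschitz gradient $g$. It follows that $\mathcal Tu=(Lu-g(u))/(1+L)$ is a contraction with factor $L/(1+L)$.

The minimiser $u^*$ of $\frac12\|u\|^2+\Psi(u)$ over $\mathcal H$ is the fixed point of $\Pi\mathcal T$. Put $a=L\sqrt N$. From $\Psi(0)\le LN/2$ and $\|g(u)\|^2\le2L\Psi(u)$, the norms of $u^*$, $g(u^*)$ and $\mathcal Tu^*$ are all at most $a$. Set

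$$\eta=\frac{\epsilon}{100L^4},\qquad k_*=\lceil2L\log(1/\eta)\rceil,\qquad m=\lceil100k_*W^2/\eta^2\rceil .$$

Start from $u^0=0$ and write $e_k=\|u^k-u^*\|$. Assuming $e_k\le a$, construct $u^{k+1}$ in two steps.

*Location.* By Jensen's inequality, $U(c(u^k)+\mathbb EY_{u^k})\le\Psi(u^k)$. Both $\Psi(u^k)$ and $\|Y_{u^k}\|$ are polynomially bounded, so $c(u^k)$ lies in a ball of polynomial radius. On this ball, $\nabla U(c+Y_{u^k})$ has a polynomial second moment.

With polynomially many samples of $u^k$, stochastic gradient descent therefore finds $c_k$ with suboptimality at most $\eta^2a^2/(2L)$, except with probability $1/(100k_*)$. Define $\hat g^k=B^\top\nabla U(c_k+Y_{u^k})$. Take expectations in

$$|\nabla U(x)-\nabla U(y)|^2\le2L\big(U(x)-U(y)-\langle\nabla U(y),x-y\rangle\big),$$

with $x=c_k+Y_{u^k}$ and $y=c(u^k)+Y_{u^k}$. This gives $\|\hat g^k-g(u^k)\|\le\eta a$. Hence $v^k=(Lu^k-\hat g^k)/(1+L)$ satisfies $\|v^k-\mathcal Tu^k\|\le\eta a$ and $\|v^k\|\le3a$.

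*Projection.* Draw and store $m$ independent triples $(w^i,\rho^i,\zeta^i)$ from Lemma 6, and define the function

$$u^{k+1}(\xi)=\frac1m\sum_{i=1}^mw^i\,v^k\Big(\rho^i\xi+\sqrt{1-(\rho^i)^2}\,\zeta^i\Big).$$

Over the draw of the triples, its mean is $\tilde\Pi v^k$ and $\mathbb E\|u^{k+1}-\tilde\Pi v^k\|^2\le W^2\|v^k\|^2/m$. So $\|u^{k+1}-\Pi v^k\|\le2\eta\|v^k\|$, except with probability $1/(100k_*)$.

When both steps succeed,

$$e_{k+1}\le\frac L{1+L}e_k+7\eta a\le a .$$

This closes the induction. It also gives $e_{k_*}\le(1+14L)\eta a\le\epsilon a/(3L^3)$. The gradient of $\frac12\|u\|^2+\Psi(u)$ is $(1+L)$-Lipschitz and has norm at most $2a$ at $u^*$. Its value at $u^{k_*}$ therefore differs from $\min J$ by at most $3La\,e_{k_*}\le\epsilon N$. After one more location step,

$$|J(c_{k_*},u^{k_*})-\min J|\le2\epsilon N .$$

### Output and running time

The Lipschitz constants $\Lambda_k$ of $u^k$ satisfy $\Lambda_{k+1}\le W(2\Lambda_k+1)$, so $\Lambda_k\le(3W)^k$. By the Gaussian Poincaré inequality, the integrand of $J(c_{k_*},u^{k_*})$ has variance at most $(3W)^{2k_*}$ times a polynomial. A Monte Carlo average with that order of samples estimates it within $\epsilon N$ with probability $0.99$. The total failure probability is below $1/4$.

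Each $c_k$ is computed once and stored. One evaluation of $u^{k+1}$ then needs $m$ evaluations of $u^k$ and of $\nabla U$. The total number of evaluations of $U$ and $\nabla U$ is thus at most $m^{Ck_*}$ times a polynomial. We have $m^{Ck_*}\le(2\ell)^p$ for an integer $p\le\epsilon^{-C}$, and

$$(2\ell)^p\le2^pp!\,e^\ell\le2^pp!\,(4DN)^2 .$$

Finally, numerical errors in $\nabla U$ are amplified by at most $(3W)^{k_*}$ in an evaluation of $u^k$, by the same recursion as for $\Lambda_k$. Polynomially many bits make them negligible. This proves the stated running time. □

## C PROOF OF THEOREM 3 (LOWER BOUNDS)

Notation is local to this section. Let $\mathbb F$ be the field with $q=2^j$ elements, identified with $\{0,1\}^j$.

**Definition 1.** A *claim tree* of depth $r$ and degree $d$, with $rd\le q/4$, assigns a label $s_v\in\mathbb F$ to each word $v$ over $\mathbb F$ of length at most $r$, with $s_\emptyset\in\{0,1\}$. For each $v$ of length less than $r$, the map $g_v(i)=s_{vi}$ is a polynomial of degree at most $d$, and $o_v(g_v)=s_v$ for a known map $o_v$ from polynomials to $\mathbb F$.

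**Lemma 7.** *There is $p\le(qr)^C$ such that, for each $N\ge p$, every claim tree yields a strongly convex potential $V$ on $\mathbb R^N$, with a Lipschitz gradient and satisfying A.3 with $R=3N$, for which:*

*(a) the set $A$ and a threshold $\vartheta$ depend only on $q$, $r$ and $N$;*

*(b) $\log Z(e^{-V})\ge\vartheta+2N/p$ if $s_\emptyset=1$, and $\log Z(e^{-V})\le\vartheta-2N/p$ if $s_\emptyset=0$;*

*(c) the value and gradient of $V$ at any point are determined by the maps $o_v$ and by at most $N$ leaf labels.*

*Proof.* **Step 1: transcripts.** Put $T=jr$ and read $\omega\in\{0,1\}^T$ as a leaf $(i_1,\dots,i_r)$. A *transcript* for $\omega$ consists of $c\in\{0,1\}$ and polynomials $g_1,\dots,g_r$ of degree at most $d$ with

$$o_\emptyset(g_1)=c,\qquad o_{i_1\dots i_k}(g_{k+1})=g_k(i_k)\ \ (k<r),\qquad g_r(i_r)=s_\omega .$$

The *true* transcript has $c=s_\emptyset$ and polynomials $g_k^*=g_{i_1\dots i_{k-1}}$.

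If bit $t$ of $\omega$ belongs to $i_k$, let $I_t\subseteq\mathbb F$ be the set of values of $i_k$ consistent with the bits before $t$. Encode the transcript by $(c,p_1,\dots,p_T)$, where

$$p_t=|I_t|^{-1/2}\sum_{i\in I_t}e_{i,g_k(i)}\in\mathbb R^{\mathbb F\times\mathbb F}$$

is a unit vector and $|I_t|$ is the cardinality. Let $\mathcal K_\omega$ be the convex hull of the encodings of all transcripts for $\omega$. It is nonempty, and the only label it depends on is $s_\omega$.

Let $H(x)=8T^2x^2$ for $0\le x\le1$, extended affinely with the same slope for $x>1$. For $y=(y_1,\dots,y_T)$, define

$$G_\omega(y)=H\big(\operatorname{dist}((1,y),\mathcal K_\omega)\big),\qquad G_\circ(y)=H(|(1,y)|).$$

These functions are restrictions of Moreau envelopes of multiples of distance functions. They are convex, and they and their gradients are $16T^2$-Lipschitz. Also $|G_\omega-G_\circ|\le\Lambda\doteq50T^3$.

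**Step 2: a gap in expected cost.** Let $x$ be standard Gaussian in $\mathbb R^T$ and let $\omega_t=\mathbf 1\{x_t>0\}$. A *policy* chooses each $y_t$ in the unit ball as a function of $x_{<t}$. Its cost is $\mathbb E[\frac12|y|^2+G_\omega(y)]$.

If $s_\emptyset=1$, the encoding of the true transcript gives a policy with cost $T/2$.

Suppose that $s_\emptyset=0$. Define the unit vector $\lambda_t=|I_t|^{-1/2}\sum_{i\in I_t}\pm e_{i,g_k^*(i)}$, with a plus sign exactly when the next bit of $i$ equals $\omega_t$. Then $\mathbb E[\lambda_t\mid x_{<t}]=0$.

For a transcript, let $\mathrm{agr}_k(I)$ be the fraction of $I$ on which $g_k$ and $g_k^*$ agree. If $I_t'$ is the half of $I_t$ selected by $\omega_t$, then $\langle\lambda_t,p_t\rangle=\mathrm{agr}_k(I'_t)-\mathrm{agr}_k(I_t)$. The sum over the bits of $i_k$ telescopes to

$$\mathbf 1\{g_k(i_k)=g_k^*(i_k)\}-\mathrm{agr}_k(\mathbb F).$$

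This is zero if $g_k=g_k^*$, and at least $-d/q$ otherwise. If $c=1$, then $g_1\ne g_1^*$. For the last $k$ with $g_k\ne g_k^*$, the transcript equations force $g_k(i_k)=g_k^*(i_k)$, so this round contributes at least $1-d/q$. Therefore

$$\sum_t\langle\lambda_t,p_t\rangle-c\ge-1/4$$

for every transcript, and by linearity on all of $\mathcal K_\omega$.

For any policy, the same linear form evaluated at $(1,y)$ has mean $-1$. Its norm is $\sqrt{T+1}$, so

$$\mathbb E\operatorname{dist}((1,y),\mathcal K_\omega)\ge\frac{3}{4\sqrt{T+1}}\ge\frac1{2\sqrt T}.$$

By Jensen's inequality, every policy has cost at least $2T$.

**Step 3: a log-concave function.** Put $\tau=1/(16T\Lambda)$. Choose a piecewise polynomial $C^2$ function $\psi:\mathbb R\to[0,1]$ that vanishes on $[-\tau,\tau]$ and equals one outside $[-2\tau,2\tau]$, with $|\psi'|\le C/\tau$ and $|\psi''|\le C/\tau^2$. Let $\chi(x)=\prod_t\psi(x_t)$ and

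$$\Phi(x,y)=\tfrac12|y|^2+\chi(x)G_{\omega(x)}(y)+(1-\chi(x))G_\circ(y),\qquad V_1=\tfrac12|x|^2+\beta\Phi .$$

The cut-off $\chi$ vanishes near the discontinuities of $\omega(x)$, so $\Phi$ has a Lipschitz gradient. Almost everywhere, $\nabla^2_{yy}\Phi\succeq I$, and the other blocks of its Hessian have norm polynomial in $T$. By the Schur complement criterion, $V_1$ is strongly convex for some $\beta\le\Lambda^{-2}$ with $1/\beta$ polynomial in $T$.

Order the variables as $y_1,x_1,\dots,y_T,x_T$, with the $x_t$ random and the $y_t$ deterministic. Projecting each $y_t$ onto the unit ball does not increase $\Phi$, because this projection is nonexpansive and fixes $\mathcal K_\omega$ and the origin. Backward induction then gives

$$Z(e^{-V_1})=(2\pi)^{T/2}\sup_{\text{policies}}\mathbb E\,e^{-\beta\Phi}.$$

For any policy, $0\le\Phi\le\Lambda$, so Hoeffding's lemma gives $|\log\mathbb Ee^{-\beta\Phi}+\beta\,\mathbb E\Phi|\le\beta/8$. Moreover, $\mathbb P(\chi\ne1)\le2T\tau$, so $\mathbb E\Phi$ is within $1/8$ of the cost in Step 2. Hence $\log Z(e^{-V_1})-\frac T2\log2\pi$ is at least $-\beta(T/2+1/4)$ if $s_\emptyset=1$, and at most $-\beta(2T-1/4)$ if $s_\emptyset=0$. These bounds are at least $\beta$ apart.

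**Step 4: repetition.** The dimension of $V_1$ is $N_1=T(q^2+1)$. Put $p=8N_1/\beta$. For $N\ge p$, let $V$ be the sum of $\lfloor N/N_1\rfloor$ copies of $V_1$ in separate variables. Make each remaining variable deterministic, with potential $z_i^2/2$.

By P.1, the gap is at least $\beta N/(2N_1)=4N/p$. This proves (a) and (b). Each copy involves at most one leaf at a given point, which proves (c). Finally, $0\le V\le N$ on $\mathbb B$, and $V\ge|z|^2/(2N)$ everywhere. So A.3 holds with $z_0=0$ and $R=3N$. □

*Proof of Theorem 3(i).* Take $d=1$ and let $q$ be the least power of two with $q\ge4r$. Let $o_v$ return the slope. Choose $s_\emptyset$ uniformly in $\{0,1\}$ and generate the labels by $s_{vi}=s_vi+t_v$, with the $t_v$ independent and uniform in $\mathbb F$.

The labels of any set of fewer than $2^r$ leaves have a joint law that does not depend on the root label. We prove this by induction on $r$, allowing any root label in $\mathbb F$. The case $r=0$ is empty. In general, at most one child of the root has $2^{r-1}$ or more of these leaves below it, and that child's label is uniform whatever the root label. Given the children's labels, the subtrees are independent. By induction, the selected leaves below each other child have a law that does not depend on that child's label. This proves the claim.

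The claim also covers adaptive queries. Once the algorithm's random seed is fixed, the probability of a sequence of answers is the probability that specified leaves carry specified labels. An algorithm that reads fewer than $2^r$ leaves therefore finds $s_\emptyset$ with probability exactly $1/2$.

Here $p\le(2r)^C$. For small $\epsilon\ge1/N$, we can thus choose $r\ge2\epsilon^{-c_0}$ with $p\le1/\epsilon\le N$. By Lemma 7, an estimate within $\epsilon N$ determines $s_\emptyset$, and each query can be answered by reading at most $N$ leaves. At least $2^r/N\ge\exp(\epsilon^{-c_0})/N$ queries are needed. □

*Proof of Theorem 3(ii).* Deciding a quantified Boolean formula in conjunctive normal form is PSPACE-hard. We may assume that each variable occurs at most three times. To arrange this, replace its occurrences by innermost existential copies, and join the variable and its copies by a cycle of implications.

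Following Shen (1992), arithmetise the formula as a polynomial $P$ of degree at most three in each variable. Replace each quantifier by an operator sending a polynomial $g$ in the quantified variable to $g(0)g(1)$ if it is universal, or to $1-(1-g(0))(1-g(1))$ if it is existential. Before each of these operators is applied, linearise every free variable $z$ by $g\mapsto(1-z)g(0)+zg(1)$. This writes the truth value as $O_1\cdots O_rP$, with $r$ polynomial in the size of the formula and all intermediate degrees at most three in each variable.

Let $q$ be the least power of two with $q\ge12r$. A word $v=(i_1,\dots,i_k)$ assigns $i_l$ to the variable of $O_l$, with later assignments replacing earlier ones. Let $s_v$ be the value of $O_{k+1}\cdots O_rP$ at this assignment, and let $o_v$ be the formula for $O_{k+1}$ at the same assignment. This is a claim tree of degree three whose root label is the truth value.

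The leaf labels and the maps $o_v$ are computable in polynomial time. Transcripts for a leaf are paths in a layered graph with at most $q^4$ vertices per layer. Hence $\mathcal K_\omega$ is a linear image of a flow polytope of polynomial size, and $V$ can be evaluated to $b$ bits by convex quadratic programming, in time polynomial in $N$ and $b$.

Apply Lemma 7 with $N=\lceil p^{1/\delta}\rceil$. Then $N^{1-\delta}\le N/p$, so an estimate within $N^{1-\delta}$ decides the formula. □
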